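# A Case-Free Proof of the Leftmost Eigenvalue Theorem for the Point-Ellipsoid Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Fisher discriminant analysis requires the point on the surface of an ellipsoid that is nearest to the origin. Iwata, Nakatsukasa and Takeda showed that this point is a KKT point with the smallest Lagrange multiplier, and that the multiplier can be computed as the leftmost eigenvalue of a matrix pencil. We give a short proof of the two statements together. It rests on one observation: the multipliers are exactly the zeros of a continuous function, namely the smallest eigenvalue of $(A-sI)^2-gg^\top$ for a suitable vector $g$. Unlike the secular function of earlier proofs, this function has no poles and misses no multiplier. One application of the intermediate value theorem therefore covers generic and degenerate data alike.

## 1 Introduction

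Finding the distance from a point to the surface of an ellipsoid is a classical nonconvex problem. Iwata, Nakatsukasa and Takeda [8] encountered it as the dual of the extended Fisher discriminant analysis. Their main result has two parts:

- **(A)** The nearest point is a Karush-Kuhn-Tucker (KKT) point with the smallest Lagrange multiplier [8, Theorem 4.1].
- **(B)** This multiplier is obtained as the leftmost eigenvalue of an explicit matrix pencil, and that eigenvalue is real [8, Lemma 4.1 and Proposition 4.2].

Together they reduce global optimization to the computation of one eigenvalue.

The usual tool for this result is the secular function, a rational function whose poles are eigenvalues of the matrix of the ellipsoid. Its zeros need not include the multipliers that coincide with such eigenvalues. These must be examined separately, and the examination accounts for much of the length of the proofs.

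Our contribution is a proof of (A) and (B) with no such examination. We characterize all the multipliers by one condition, and both parts follow in a few lines. We also obtain the result in a sharp form. For all data, the minimizers are exactly the KKT points with the smallest multiplier, and every other finite eigenvalue lies strictly to the right of it.

The problem has a long history, going back at least to Forsythe and Golub [4]. Eberly [3] treats it geometrically, and Gay [7] and Sorensen [10] give the optimality conditions for the closely related trust-region subproblem. The quadratic eigenvalue problem that we use is due to Gander, Golub and von Matt [6]. Lampe and Voss [9] study its extreme eigenvalue by variational methods. The closest later works are those of Adachi, Iwata, Nakatsukasa and Takeda [1] and Zhou, Bai and Li [12], which prove counterparts of (A) and (B), including degenerate data.

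The simplification we claim concerns the whole result, (A) together with (B). If one wants only (A) and grants the Lagrange multiplier rule, an identity of Gander [5] gives a proof shorter than ours, and we do not improve on it. That identity does not give (B). Section 3.5 makes the comparison precise.

Section 2 states and normalizes the problem. Section 3 contains the proof, and Section 4 illustrates it on a degenerate example.

## 2 Problem Setting

### 2.1 The point-ellipsoid distance

Let $A$ be an $n\times n$ real symmetric positive definite matrix with smallest eigenvalue $d$. Let $c\in\mathbb R^n$ and $\kappa>0$. The problem is

$$\min_x \|x\| \quad\text{sub. to}\quad (x-c)^\top A^{-1}(x-c)=\kappa^2. \tag{2.1}$$

As in [8], a feasible $x$ is a *KKT point with multiplier* $\lambda\in\mathbb R$ if

$$Ax=\lambda(x-c). \tag{2.2}$$

We call $\lambda$ a *multiplier* if such an $x$ exists. The pencil of [8] is

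$$M(s)=\begin{bmatrix}\kappa^2&O&c^\top\\ O&-A&sI-A\\ c&sI-A&O\end{bmatrix}.$$

Its *finite eigenvalues* are the complex roots of $\det M(s)$.

### 2.2 Normalization to the unit sphere

Put $g=A^{1/2}c/\kappa$ and substitute $x=c-\kappa A^{1/2}u$. Then $x$ is feasible if and only if $\|u\|=1$, and

$$\|x\|^2=\|c\|^2+\kappa^2f(u),\qquad f(u):=u^\top Au-2g^\top u. \tag{2.3}$$

Since $Ax-\lambda(x-c)=\kappa A^{1/2}\{g-(A-\lambda I)u\}$, the KKT conditions become

$$(A-\lambda I)u=g,\qquad \|u\|=1. \tag{2.4}$$

Multiplying $M(s)$ on both sides by $\mathrm{diag}(\kappa^{-1},A^{-1/2},A^{1/2})$ gives

$$\begin{bmatrix}1&O&g^\top\\ O&-I&sI-A\\ g&sI-A&O\end{bmatrix}.$$

Taking the Schur complement of the leading block $\mathrm{diag}(1,-I)$, we obtain, for every $s\in\mathbb C$,

$$\det M(s)=(-1)^n\kappa^2\det Q(s),\qquad Q(s):=(A-sI)^2-gg^\top. \tag{2.5}$$

## 3 Global Optimality via a Continuous Eigenvalue Function

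For real $s$ the matrix $Q(s)$ is real symmetric. Let $\varphi(s)$ denote its smallest eigenvalue, which is a continuous function of $s\in\mathbb R$.

### 3.1 Characterizing all the multipliers

**Lemma 3.1.** *A real number $\lambda$ is a multiplier if and only if $\varphi(\lambda)=0$.*

*Proof.* Write $H=A-\lambda I$. The condition $\varphi(\lambda)=0$ means that $Q(\lambda)=H^2-gg^\top$ is positive semidefinite and singular.

If $Hu=g$ with $\|u\|=1$, then $Q(\lambda)=H(I-uu^\top)H$. This matrix is positive semidefinite and singular because $I-uu^\top$ is.

Conversely, if $\varphi(\lambda)=0$, then $Q(\lambda)=R^\top R$ for a real matrix $R$ with $n-1$ rows. Hence

$$\|Hz\|^2=(g^\top z)^2+\|Rz\|^2\qquad\text{for all } z\in\mathbb R^n.$$

Thus $Hz\mapsto(g^\top z,\,Rz)$ is a well-defined linear isometry from $\operatorname{Im}H$ into $\mathbb R^n$. Extend it to an orthogonal $n\times n$ matrix by completing orthonormal bases, and let $u^\top$ be the first row of that matrix. Then $\|u\|=1$ and $u^\top Hz=g^\top z$ for all $z$, so $Hu=g$. □

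The isometry is the standard device behind the polar decomposition and Douglas's factorization lemma [2]. It is useful here because it does not require $H$ to be invertible.

### 3.2 The smallest multiplier gives the minimizers

**Theorem 3.1.** *There is a smallest multiplier $\lambda_*$, and $\lambda_*\le d$. The solutions of (2.1) are exactly the KKT points with multiplier $\lambda_*$.*

*Proof.* Since $Q(s)/s^2\to I$ as $s\to-\infty$, we have $\varphi(s)>0$ for all sufficiently negative $s$. On the other hand, a unit vector $z$ with $Az=dz$ gives $\varphi(d)\le z^\top Q(d)z=-(g^\top z)^2\le0$. By continuity,

$$\lambda_*:=\min\{s\in\mathbb R\mid\varphi(s)\le0\} \tag{3.1}$$

exists, is at most $d$, and is a zero of $\varphi$. By Lemma 3.1 it is the smallest multiplier.

Put $H=A-\lambda_*I$, which is positive semidefinite, and take a unit vector $u$ with $Hu=g$. Every unit vector $v$ satisfies $f(v)=v^\top Hv-2u^\top Hv+\lambda_*$, so

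$$f(v)-f(u)=(v-u)^\top H(v-u)\ge0. \tag{3.2}$$

Equality holds if and only if $H(v-u)=0$, that is, $Hv=g$. By (2.3) and (2.4), this is the claim. □

The completion of the square in (3.2) is the familiar sufficiency argument for trust-region subproblems [7, 10].

### 3.3 The smallest multiplier is the leftmost eigenvalue

**Proposition 3.2.** *The real number $\lambda_*$ is an eigenvalue of $M(s)$. Every other finite eigenvalue has real part strictly greater than $\lambda_*$.*

*Proof.* The first statement follows from $\varphi(\lambda_*)=0$ and (2.5).

Let $s=\sigma+\mathrm i\tau$ be an eigenvalue with real part $\sigma\le\lambda_*$. Then $H=A-\sigma I$ is positive semidefinite, and a unit null vector $z\in\mathbb C^n$ of $Q(s)$ satisfies

$$0=z^*Q(s)z=\|Hz\|^2-\tau^2-|g^\top z|^2-2\mathrm i\tau\,z^*Hz.$$

If $\tau\ne0$, the imaginary part gives $z^*Hz=0$, hence $Hz=0$. The real part is then negative, a contradiction. So $s$ is real. Since $Q(s)$ is singular, $\varphi(s)\le0$, and (3.1) gives $s=\lambda_*$. □

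Examining the scalar $z^*Q(s)z$ is a standard technique for quadratic eigenvalue problems [9, 11].

This completes the proof of (A) and (B). In particular, the leftmost eigenvalue always admits a KKT point. In exact arithmetic, Algorithm 4.1 of [8] therefore never needs its provision for moving on to the next eigenvalue.

### 3.4 When the ellipsoid is flat

The arguments above about $f$, $Q$ and (2.4) use only the symmetry of $A$. Suppose that $A\ne O$ is positive semidefinite and singular. Then (2.3) still holds, and (2.5) holds by continuity in $A$. With KKT points defined by (2.4), both results remain valid for the feasible set $\{c-\kappa A^{1/2}u\mid\|u\|=1\}$, which is now the whole flat ellipsoid.

For the distance to its relative boundary, restrict $u$ and $A$ to $\operatorname{Im}A$, which contains $g$. The same results then apply to the reduced pencil of [8, Section 4.5].

### 3.5 Proof summary and comparison

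In [8], the proof that multipliers are eigenvalues depends on whether $\lambda$ is an eigenvalue of $A$. The optimality proof depends on which components of $c$ vanish in an eigenbasis of $A$.

The later treatment [12] obtains (A) from Gander's identity [5]. In our notation, two solutions $(\lambda,u)$ and $(\mu,v)$ of (2.4) satisfy

$$f(u)-f(v)=(u-v)^\top(\lambda u+\mu v)=(\lambda-\mu)(1-u^\top v).$$

With compactness and the multiplier rule, this proves (A). However, $M(s)$ can have real and nonreal eigenvalues that are not multipliers, and the identity says nothing about them. To reach (B), the proof in [12] returns to the secular function. The steps compare as follows.

| Step | Proof in [12] | Present proof |
|---|---|---|
| Minimizers have the smallest multiplier | Multiplier rule and Gander's identity (Lemma 2.1) | Identity (3.2) |
| $\lambda_*\le d$ | Secular function and pseudoinverse, four cases (Lemma 2.4) | $\varphi(d)\le0$ |
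| Multipliers are eigenvalues | Two cases (Lemma 2.5) | $Q(\lambda)=H(I-uu^\top)H$ |
| No real eigenvalue is below $\lambda_*$ | Separate argument by contradiction (Lemma 2.6) | Definition (3.1) |
| $g=0$ | Treated separately | Included |

Both proofs then exclude nonreal eigenvalues, which we do with one scalar equation. The only additional ingredient in our proof is the converse half of Lemma 3.1. It replaces all the case distinctions in the table, as well as the multiplier rule. The individual tools are classical, but we have not seen this characterization of the multipliers used to prove the result.

## 4 An Example

Let $A=\mathrm{diag}(1,4)$, $\kappa=1$ and $c=(0,\gamma)^\top$ with $\gamma\ge0$. These data are nongeneric in the sense of [8], since $c$ is orthogonal to the eigenvector for $d=1$. We have $g=(0,2\gamma)^\top$, so

$$\varphi(s)=\min\{(1-s)^2,\ (4-s)^2-4\gamma^2\},\qquad \lambda_*=\min\{1,\ 4-2\gamma\}.$$

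For $\gamma=1$, the zeros of $\varphi$ are $1$, $2$ and $6$. The smallest gives the two nearest points $x=(\pm\sqrt5/3,\,-1/3)^\top$. The secular function $1-4/(4-s)^2$ vanishes only at $2$ and $6$, so it misses the optimal multiplier.

For $\gamma=3$, we obtain $\lambda_*=-2$ and $x=(0,1)^\top$. The number $1$ is still an eigenvalue of $M(s)$, but $\varphi(1)=-27$ shows that it is no longer a multiplier.
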